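# The Cost of the Horizon with Smooth Value Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Smoothness is the usual remedy for the curse of dimensionality. In a bandit whose reward is a $\beta$-smooth function of $d$ features, accuracy $\varepsilon$ takes about $\varepsilon^{-2-d/\beta}$ rounds, so the dimension stops mattering as $\beta$ grows. With a horizon $H$ and a smooth optimal action-value function, one might expect to pay a further factor $H^{d/\beta+O(1)}$. In this paper, we show that for small $\varepsilon$, and up to logarithms, the factor is $H^{d/\min\{\beta,2\}+O(1)}$, where the $O(1)$ lies between $1/2$ and $3$. Smoothness beyond two derivatives therefore improves the dependence on accuracy but leaves a curse of dimensionality in the horizon. Specifically, we 1) show that any finite set of smooth functions has a small max-plus approximation whose error is relative to the width of the set, 2) prove that a factor of about $H^{(d+1)/2}$ is necessary for every $\beta\ge2$, even with known transitions, and 3) give an online algorithm that pays $H^{d/\min\{\beta,2\}+3}$ without Bellman completeness or smooth dynamics.

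## 1 Introduction

How much harder is a long sequence of decisions than a single one? Jiang and Agarwal (2018) asked this question for problems whose total reward is normalized. For time-homogeneous tabular problems, the horizon costs almost nothing (Wang et al., 2020; Zhou et al., 2026). For large problems, the answer depends on what is assumed about the value function. We consider the basic nonparametric assumption that the optimal action-value function $Q^*$ is a $\beta$-smooth function of $d$ known features.

Previous results suggest that the regret over $K$ episodes should be the bandit rate $K^{(\beta+d)/(2\beta+d)}$ (Kleinberg, 2004; Liu et al., 2021) times a fixed power of $H$. This is the case when $Q^*$ is Lipschitz (Song and Sun, 2019; Sinclair et al., 2019). Long et al. (2026) study how small the power can be made for Lipschitz dynamics. For higher smoothness, Maran et al. (2024b) obtain regret polynomial in $H$, at the rate $K^{(\beta+2d)/(2\beta+2d)}$, provided that the Bellman backup of every bounded function is smooth. Kernel-based models also place the smoothness on the dynamics or the backups (Vakili, 2024; Hu and Simchi-Levi, 2026).

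The known lower bounds do not decide the question. The exponential bound of Maran et al. (2024a) concerns Lipschitz dynamics, under which the smoothness constant of $Q^*$ can itself grow with $H$. The bounds for linear $Q^*$ (Weisz et al., 2021, 2022) stop growing with $H$ once $d$ is fixed. The bound of Zanette (2021) grows with the horizon, but concerns data collected in a batch.

In this work, we determine the power of $H$ up to an absolute additive constant, for every $\beta$ and $d$. No fixed power suffices: as $\beta$ grows, the minimax regret approaches $H^{d/4+O(1)}\sqrt K$. The results are statistical, and we make no claim about running time.

## 2 Problem Setting

We consider an episodic Markov decision process (MDP) with stages $h=1,\dots,H$, a standard Borel state space, and a compact metric action space, which may be finite. The agent knows Borel feature maps $x_h(s,a)\in[0,1]^d$ that are continuous in $a$. The features may be the state-action pair itself, an afterstate, or any other representation. The initial state of each episode may depend on the past.

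We use the normalization of Maran et al. (2024b), in which values and reward noise are of order one.

**Assumption 2.1.** *Mean rewards are nonnegative. Given the state and action, the reward minus its mean is $1$-sub-Gaussian.*

Fix $\beta>0$, and let $\ell=\lceil\beta\rceil-1$ and $b=\min\{\beta,2\}$. Let $\mathcal H$ be the unit Hölder ball on $[0,1]^d$. Its members have all partial derivatives of order at most $\ell$ bounded by one, and those of order $\ell$ are $(\beta-\ell)$-Hölder with constant one.

**Assumption 2.2.** *For each $h$ there is $f_h^*\in\mathcal H$ with $Q_h^*(s,a)=f_h^*(x_h(s,a))$.*

It follows that $0\le V_h^*\le1$. Neither the rewards nor the transitions have to be smooth. The regret of an agent is
$$\mathbb E\sum_{k=1}^K\Big(V_1^*(s_1^k)-\sum_{h=1}^HR_h^k\Big),$$
and $\mathcal R(K,H)$ denotes its minimax value over all problems satisfying the two assumptions. We state our results through the function
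$$\Phi(\Lambda)\doteq\Lambda^{\frac{\beta}{2\beta+d}}\,K^{\frac{\beta+d}{2\beta+d}}.$$
Regret $\Phi(\Lambda)$ means that the average regret reaches $\varepsilon$ after $\Lambda\,\varepsilon^{-2-d/\beta}$ episodes, so we call $\Lambda$ the *horizon cost*.

Throughout, $c$ and $C$ are positive constants that depend only on $\beta$ and $d$, and $|\cdot|$ is the Euclidean norm.

## 3 Approximators

A backup that is repeated $H$ times can afford to magnify errors only by a factor $1+\delta$ with $\delta\approx1/H$. Three kinds of approximator can be compared against this requirement.

Averagers, such as state aggregation, do not magnify errors (Gordon, 1995). They are only first-order accurate when the cells are treated as constant, however. Resolving a function to relative precision $\delta$ then takes $\delta^{-d}$ cells.

Least-squares fits of local polynomials use all the available smoothness, but they can be unstable (Tsitsiklis and Van Roy, 1996). For example, let $y$ be uniform on $[-1,1]$ with next state $\operatorname{sign}(y)$. An error $y$ is backed up to $\operatorname{sign}(y)$, whose best linear fit is $3y/2$. The error grows by half at every stage.

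Max-plus approximators write a function as a maximum of fixed shapes, each with an adjustable height. They come from deterministic control (Fleming and McEneaney, 2000; Akian et al., 2008; Bach, 2019). About $\delta^{-d/2}$ paraboloids approximate a twice differentiable function to precision $\delta$ (Gaubert et al., 2011), but further derivatives do not reduce this number. We will use local polynomials to measure the remaining uncertainty, and max-plus shapes to back it up.

## 4 Supports and Smoothness

Partition $[0,1]^d$ into cubes of side $w$, and let $\eta=w^\beta$. In a cube $I$, let $y\in[0,1]^d$ be the rescaled position of $x$. Let $\phi(y)\in\mathbb R^p$ list the monomials of degree at most $\ell$. Taylor expansion at a corner of $I$ gives, for $f\in\mathcal H$,
$$f(x)=\nu_f^\top\phi(y)+\eta\,\Delta_f(y),\qquad |\nu_f|\le C,\quad \Delta_f\in C\mathcal H. \tag{1}$$

For a finite nonempty $F\subset\mathcal H$, define its *width* $W_F(x)=\max_{f,f'\in F}(f-f')(x)$. On $I$, define a symmetric convex body and the *scale* of $F$ by
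$$B_F=\operatorname{conv}\{\nu_f-\nu_{f'}:f,f'\in F\}+\{u:|u|\le\eta\},\qquad \lambda_F(x)=\max_{u\in B_F}u^\top\phi(y).$$
Since $1\le|\phi(y)|\le\sqrt p$, equation (1) gives
$$\eta\le\lambda_F(x)\le W_F(x)+C\eta\le C. \tag{2}$$

A *support* is a triple $(\Omega,\rho,\varsigma)$ consisting of a Borel set $\Omega\subset I$, a Borel function $\rho$ on $\Omega$, and a size $\varsigma>0$. Given a precision $\delta$, it *supports $f$ at $x$* if $x\in\Omega$ and
$$(f+\rho)(x)\le(f+\rho)(x')+\delta\varsigma\qquad\text{for all }x'\in\Omega. \tag{3}$$
The right side can be averaged over any distribution on $\Omega$. One expectation, taken wherever the data happen to fall, therefore gives an upper bound on $f(x)$.

**Proposition 4.1.** *If*

1. *$F\subset\mathcal H$ is finite and nonempty,*
2. *$I$ is a cube of the partition and $0<\delta\le1$,*

*then there is a family of at most $C\delta^{-d/b}\log(2/\eta)$ supports such that*

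- *(a) each member has $\varsigma\le C\lambda_F(x)$ for all $x\in\Omega$;*
- *(b) each member has $|f+\rho|\le\varsigma$ on $\Omega$ for all $f\in F$;*
- *(c) every $f\in F$ is supported at every $x\in I$ by some member.*

By (a) and (2), the error in (3) is at most $C\delta(W_F+\eta)$. It shrinks with the uncertainty, while the bound on the number of supports stays the same. The Taylor remainder is also multiplied by $\delta$, so it will not accumulate over the stages.

## 5 Independent & Linked Stages

We now ask what horizon cost is unavoidable. The simplest hard problem is a sequence of $H$ independent bandits, each of which has to be solved to accuracy $\varepsilon/H$. The standard bandit argument gives the following baseline.

**Proposition 5.1.** *If $K\ge CH^{2+d/\beta}$, then $\mathcal R(K,H)\ge c\,\Phi(H^{d/\beta+2})$.*

### 5.1 Why Is More Smoothness Not Enough?

The exponent in Proposition 5.1 tends to two as $\beta$ grows. Linking the stages gives an exponent that does not decrease with $\beta$ at all.

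**Theorem 5.1 (Lower bound on the horizon cost).** *If*

1. *$\beta\ge2$, $d\ge2$ and $H\ge C$,*
2. *$D$ is an integer with $2\le D\le H$,*
3. *$K\ge H^{C\log H/\log D}$,*

*then*
$$\mathcal R(K,H)\ge c\,\Phi\Big(D^{-1}(H/\log H)^{(d+1)/2}\Big).$$
*The bound holds for finite MDPs with a fixed initial state and known transitions. With a further factor $H^{-2}$ inside $\Phi$, it also holds when the rewards are nonnegative and sum to at most one in every episode.*

The choice $D=2$ gives the strongest bound. The choice $D=\lceil H^\gamma\rceil$, for a small fixed $\gamma>0$, loses $\gamma$ in the exponent and applies already when $K$ is polynomial in $H$. For $\beta=d=20$, the baseline cost is $H^3$, whereas the theorem gives about $H^{10.5}$.

### 5.2 An Illustrative Example of a Hidden Reward

The following picture is informal; the full construction is in the supplementary materials. Suppose that the action value at some stage is the paraboloid $1-|y-\theta|^2$, with $\theta$ unknown. Suppose that the expected value of the next state is the same paraboloid with its top cut off at height $1-\delta$. The reward is their difference, which vanishes unless $|y-\theta|<\sqrt\delta$. A perfectly smooth value can thus hide its reward in a ball of radius about $H^{-1/2}$. After $H$ such cuts, all of the value has been paid out. Hidden rewards with geometrically shrinking values are due to Weisz et al. (2021, 2022).

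The difficulty is to repeat the cut. Writing the cut paraboloid as a maximum of new paraboloids requires sharper ones, and the smoothness is soon lost. We avoid this by arranging the candidates for $\theta$ along the lines of a finite vector space, with a new direction at each stage. Old neighbors then lie in different cubes and no longer constrain each other.

The new neighbors must already have had some value at earlier stages. Drawing the direction at random among $D$ choices divides this value by $D$. Linear independence of the directions then ensures that, up to a negligible error, each cube contains a single paraboloid. One of the $d$ coordinates is spent on recording its height.

## 6 Support-based Elimination Methods

We next give an algorithm that matches these lower bounds. Like optimistic constraint propagation (Wen and Van Roy, 2013), it keeps a set of candidate functions and backs up their upper and lower envelopes. Each support has a *bin* of visits, which plays the role of a table entry. The analysis uses only the recent visits to a bin, as in optimistic Q-learning (Jin et al., 2018; Zhang et al., 2020).

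Let $\mathcal G\subset\mathcal H$ be a finite $1/K$-net of $\mathcal H$ in the supremum norm, and let $\iota=25\log(4HK^3)$. For the current candidate set $F_h$ and a sign $e\in\{+1,-1\}$, write
$$U_h^e(x)=\max_{f\in F_h}e f(x),\qquad U^e_{H+1}=0.$$
A *run* is a sequence of consecutive visits to one bin.

**Algorithm 1: Support Elimination**

**Input:** cube side $w$, precision $\delta$.

1. Set $F_h=\mathcal G$ for each $h$. For each $h$ and cube $I$, store the snapshot $\bar F_{h,I}=\mathcal G$. Every snapshot $\bar F$ comes with the families of Proposition 4.1 for $\bar F$ and $-\bar F$, and a new empty bin for each support.
2. In each episode, for $h=1,\dots,H$:
   - Choose $a_h$ to maximize $U_h^+(x_h(s_h,a))$. Let $X_h=x_h(s_h,a_h)$, and let $I$ be its cube.
   - If $\lambda_{F_h}(X_h)<\lambda_{\bar F_{h,I}}(X_h)/(2p)$, take the new snapshot $\bar F_{h,I}=F_h$.
   - For each sign $e$, choose $f\in F_h$ attaining $U^e_h(X_h)$. Choose a support from the family of $e\bar F_{h,I}$ that supports $ef$ at $X_h$, and put the visit in its bin.
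   - Take $a_h$, and observe $R_h$ and $s_{h+1}$.
3. After each episode, give the visit of stage $h$ and sign $e$ the label $Y_h^e=eR_h+U_{h+1}^e(X_{h+1})$. Then delete from $F_h$ every $f$ that violates
$$\sum_{i\in J}\big(ef(X_i)-Y_i\big)\le\sqrt{\iota|J|} \tag{4}$$
for some run $J$ of a bin of stage $h$ and sign $e$. Here $X_i,Y_i$ are the feature and label of visit $i$. Skip the deletion if it would empty $F_h$.

Since $\mathcal G$ is finite, all choices can be made by fixed measurable rules.

**Theorem 6.1 (Regret of Support Elimination).** *Let $\Lambda=H^{d/b+3}\log^3(3HK)$. If*

1. *Assumptions 2.1 and 2.2 hold,*
2. *$1/w=\lceil(K/\Lambda)^{1/(2\beta+d)}\rceil$ and $\delta=1/(4C_0H)$, for a suitable $C_0=C_0(\beta,d)$,*

*then the regret of Algorithm 1 is at most $C\,\Phi(\Lambda)$.*

We combine this with Theorem 5.1 at $D=2$, using Proposition 5.1 instead when $\beta<2$ or $d=1$.

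**Corollary 6.1.** *For every $\beta>0$ and $d\ge1$, if $H\ge C$ and $K\ge H^{C\log H}$, then*
$$c\,\Phi\Big((H/\log H)^{\frac d{\min\{\beta,2\}}+\frac12}\Big)\;\le\;\mathcal R(K,H)\;\le\;C\,\Phi\Big(H^{\frac d{\min\{\beta,2\}}+3}\log^3(3HK)\Big).$$

Apart from logarithms, the two sides differ by less than a factor $H^{5/4}$, whatever $\beta$ and $d$ are.

## 7 Conclusion

We showed that the horizon cost of learning with a $\beta$-smooth optimal action-value function is $H^{d/\min\{\beta,2\}+O(1)}$. For $\beta\ge2$, both bounds come from the same fact: a smooth function stays within $1/H$ of its peak over a distance of order $H^{-1/2}$. The additive constant, between $1/2$ and $3$, remains undetermined. Our lower bound uses a designed feature map and many actions. We do not know whether it persists with few actions, or when the features are the coordinates of a product state-action space.

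## References

- M. Akian, S. Gaubert, A. Lakhoua. The max-plus finite element method for solving deterministic optimal control problems. *SIAM J. Control Optim.*, 2008.
- F. Bach. Max-plus matching pursuit for deterministic Markov decision processes. arXiv, 2019.
- D. Burguet. A proof of Yomdin–Gromov's algebraic lemma. *Israel J. Math.*, 2008.
- W. Fleming, W. McEneaney. A max-plus-based algorithm for a Hamilton–Jacobi–Bellman equation of nonlinear filtering. *SIAM J. Control Optim.*, 2000.
- S. Gaubert, W. McEneaney, Z. Qu. Curse of dimensionality reduction in max-plus based approximation methods. *CDC*, 2011.
- G. Gordon. Stable function approximation in dynamic programming. *ICML*, 1995.
- M. Gromov. Entropy, homology and semialgebraic geometry. *Séminaire Bourbaki*, 1987.
- H. Hu, D. Simchi-Levi. Minimax regret for Sobolev kernel-based reinforcement learning. arXiv:2610.34045, 2026.
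- N. Jiang, A. Agarwal. Open problem: The dependence of sample complexity lower bounds on planning horizon. *COLT*, 2018.
- C. Jin, Z. Allen-Zhu, S. Bubeck, M. Jordan. Is Q-learning provably efficient? *NeurIPS*, 2018.
- R. Kleinberg. Nearly tight bounds for the continuum-armed bandit problem. *NeurIPS*, 2004.
- Y. Liu, Y. Wang, A. Singh. Smooth bandit optimization: Generalization to Hölder space. *AISTATS*, 2021.
- K. Long, Y. Li, X. Wu. Improved model-based reinforcement learning with smooth kernels. arXiv:2605.07218, 2026.
- D. Maran, A. Metelli, M. Papini, M. Restelli. No-regret reinforcement learning in smooth MDPs. *ICML*, 2024a.
- D. Maran, A. Metelli, M. Papini, M. Restelli. Local linearity: The key for no-regret reinforcement learning in continuous MDPs. *NeurIPS*, 2024b.
- S. Sinclair, S. Banerjee, C. Yu. Adaptive discretization for episodic reinforcement learning in metric spaces. *POMACS*, 2019.
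- Z. Song, W. Sun. Efficient model-free reinforcement learning in metric spaces. arXiv, 2019.
- J. Tsitsiklis, B. Van Roy. Feature-based methods for large scale dynamic programming. *Machine Learning*, 1996.
- S. Vakili. Open problem: Order optimal regret bounds for kernel-based reinforcement learning. *COLT*, 2024.
- R. Wang, S. Du, L. Yang, S. Kakade. Is long horizon RL more difficult than short horizon RL? *NeurIPS*, 2020.
- G. Weisz, P. Amortila, C. Szepesvári. Exponential lower bounds for planning in MDPs with linearly-realizable optimal action-value functions. *ALT*, 2021.
- G. Weisz, C. Szepesvári, A. György. TensorPlan and the few actions lower bound for planning in MDPs under linear realizability of optimal value functions. *ALT*, 2022.
- Z. Wen, B. Van Roy. Efficient exploration and value function generalization in deterministic systems. *NeurIPS*, 2013.
- A. Zanette. Exponential lower bounds for batch reinforcement learning. *ICML*, 2021.
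- Z. Zhang, Y. Zhou, X. Ji. Almost optimal model-free reinforcement learning via reference-advantage decomposition. *NeurIPS*, 2020.
- R. Zhou, Z. Zhang, M. Fazel, S. Du. Asymptotically optimal regret for reinforcement learning without horizon dependence. arXiv:2607.19854, 2026.

# Supplementary Materials

## 1 Proofs

### Proof of Proposition 4.1

We use two published results.

*John's theorem.* For every origin-symmetric convex body $B\subset\mathbb R^p$, there is an invertible matrix $A$ with $A\mathbb B\subset B\subset\sqrt p\,A\mathbb B$, where $\mathbb B$ is the unit ball.

*The Yomdin–Gromov lemma* (Gromov, 1987; Burguet, 2008). Let $Z\subset[-1,1]^n$ be a compact set of dimension at most $d$, defined by at most $m$ polynomial equations and inequalities of degree at most $m$. Then $Z$ is the union of the images of at most $C(n,m)$ continuous maps $\chi:[0,1]^d\to Z$ that are smooth on the open cube, with first and second partial derivatives bounded by one. The number of maps does not depend on the coefficients of the polynomials.

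**Charts.** Apply John's theorem to $B_F$ and put $z(y)=A^\top\phi(y)$. Then
$$|z(y)|\le\lambda_F(x)\le\sqrt p\,|z(y)|.$$
Fix $f_0\in F$. By (1), each $f\in F$ satisfies
$$(f-f_0)(x)=u_f^\top z(y)+\eta(\Delta_f-\Delta_{f_0})(y),\qquad|u_f|\le\sqrt p.$$
For $a\in2^{\mathbb Z}$, let
$$Z_a=\{(y,z(y)/a):y\in[0,1]^d,\ a/2\le|z(y)|\le a\}.$$
By (2), at most $C\log(2/\eta)$ of these sets are nonempty, and each nonempty one has $\eta\le\sqrt p\,a$. Each is compact, has dimension at most $d$, and is defined by at most $C$ polynomials of degree at most $C$. It is therefore covered by at most $C$ maps $\chi=(\chi^y,\chi^z)$.

Fix $a$ and one such map. In the coordinate $t\in[0,1]^d$, the difference $f-f_0$ becomes
$$g_f(t)=a\,u_f^\top\chi^z(t)+\eta(\Delta_f-\Delta_{f_0})(\chi^y(t)).$$
If $b\le1$, this function is $b$-Hölder with constant $Ca$. If $b>1$, its gradient is bounded by $Ca$ and is $(b-1)$-Hölder with constant $Ca$. Hence, for $\mu=Ca$ with $C$ large enough, we have $|g_f|\le\mu$, and for each $t$ there is a vector $v$ with $|v|\le\mu$ and
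$$g_f(t')\ge g_f(t)+v^\top(t'-t)-\mu|t'-t|^b\qquad\text{for all }t'. \tag{5}$$
Here $v=0$ when $b\le1$.

**Supports.** Let $r=\delta^{1/b}$ and $\kappa=\mu r^{b-2}$. Then $\kappa\ge\mu$ and $\kappa r^2=\mu\delta$. Considering $|u|\le r$ and $|u|>r$ separately gives
$$\mu|u|^b\le\mu\delta+\kappa|u|^2. \tag{6}$$
For each $x\in I$ whose position $y$ is in the image of $\chi^y$, let $t(x)$ be the lexicographically least preimage of $y$. For each $\zeta\in r\mathbb Z^d\cap[-1,2]^d$, define
$$\Omega=\{x:2\kappa|t(x)-\zeta|^2\le(d+1)\mu\},\qquad\rho(x)=2\kappa|t(x)-\zeta|^2-f_0(x),\qquad\varsigma=(d+2)\mu.$$
Over all $a$, $\chi$ and $\zeta$, this gives at most $C\delta^{-d/b}\log(2/\eta)$ supports. Property (a) holds because $a\le2|z(y)|\le2\lambda_F(x)$. Property (b) holds because $|g_f|\le\mu$.

For (c), take a chart that covers $x$. Let $t=t(x)$, and let $v$ be as in (5). Put $\zeta^*=t+v/(4\kappa)$, and let $\zeta$ be a nearest point of $r\mathbb Z^d$. Then $\zeta\in[-1,2]^d$ and $|\zeta-\zeta^*|^2\le dr^2/4$. We have $x\in\Omega$, since
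$$2\kappa|t-\zeta|^2\le\frac{|v|^2}{4\kappa}+d\kappa r^2\le(d+1)\mu.$$
For $x'\in\Omega$, write $u=t(x')-t$. By (5) and (6),
$$
\begin{aligned}
(f+\rho)(x')-(f+\rho)(x)&\ge\kappa|u|^2+4\kappa u^\top(\zeta^*-\zeta)-\mu\delta\\
&\ge-4\kappa|\zeta^*-\zeta|^2-\mu\delta\\
&\ge-(d+1)\mu\delta.
\end{aligned}
$$
This implies (3). **Q.E.D.**

### A Testing Lemma

Both lower bounds use the following standard argument.

**Lemma 1.** *Consider $m\ge4$ MDPs, indexed by $\theta$, with the same initial state, transitions and features. Let the rewards be Gaussian with variance one and mean $r_0+r_\theta$, where $r_\theta\ge0$. Suppose that every trajectory satisfies*
$$\sum_\theta\sum_hr_\theta(s_h,a_h)\le\varepsilon,\qquad\sum_\theta\sum_hr_\theta(s_h,a_h)^2\le S,$$
*and that $KS\le m/4$. Let $T_\theta$ be the total of $r_\theta$ collected in $K$ episodes. Then every agent has $\frac1m\sum_\theta\mathbb E_\theta T_\theta\le K\varepsilon/2$.*

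*Proof.* Let $\mathbb P_0$ be the law of the interaction when the mean reward is $r_0$. The average of $\mathbb E_0T_\theta$ over $\theta$ is at most $K\varepsilon/m\le K\varepsilon/4$. By the chain rule, the average of $\mathrm{KL}(\mathbb P_0\|\mathbb P_\theta)$ is at most $KS/(2m)\le1/8$. By the inequalities of Pinsker and Jensen, the average total variation distance is at most $1/4$. The claim follows because $0\le T_\theta\le K\varepsilon$. **Q.E.D.**

Below, $\psi$ is a fixed smooth function with $\psi(0)=1$, supported in the ball of radius $1/3$ of the relevant dimension.

### Proof of Proposition 5.1

Let $n=\lceil K^{1/(2\beta+d)}\rceil$ and $\varepsilon=c_0n^{-\beta}$ for a small constant $c_0$. There is one state per stage. The actions, which are also the features, are the centers of the $m=n^d$ cubes of side $1/n$. At stage $h$, a secret action $\theta_h$ has mean reward $\varepsilon$ and the others have mean zero. The noise is standard Gaussian.

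Then $Q_h^*(a)=(H-h)\varepsilon+\varepsilon\psi(n(a-\theta_h))$. The condition on $K$ gives $H\varepsilon\le c_0$, so this function is in $\mathcal H$ when $c_0$ is small. We also have $m\ge4$ and $K\varepsilon^2\le m/4$.

Draw the secrets independently and uniformly, and apply Lemma 1 to each stage with the other secrets held fixed. The average regret is at least $HK\varepsilon/2\ge c\,\Phi(H^{d/\beta+2})$. **Q.E.D.**

### Proof of Theorem 5.1

**Step 1: Parameters and lines.** Let
$$\delta=\frac{2\beta\log H}{H},\qquad\alpha=\sqrt{d\delta},\qquad n=\Big\lceil\frac{(\beta+1)\log H}{\log D}\Big\rceil,\qquad\tau=D^{-n}.$$
Let $q$ be the largest power of two that is at most $\alpha^{-(d-1)}$. For $H\ge C$, we have $\delta\le1/2$, $1/H\le\alpha\le1/2$ and $q\ge H^{1/3}$. In particular,
$$H\tau\le H^{-\beta}\le\alpha^\beta,\qquad(1-\delta)^{H-1}\le H^{-\beta}\le\alpha^\beta. \tag{7}$$

Regard $E=\mathbb F_{q^6}^{2n+1}$ as a vector space over $\mathbb F_q$. Since $q^6\ge DH$, we can choose distinct vectors $v_{h,i}$ of the form $(1,a,\dots,a^{2n})$ for $h\le H$ and $i\le D$. By the Vandermonde determinant, any set of at most $2n+1$ of them is linearly independent.

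Let $\Theta=E\times\mathbb Z/J\mathbb Z$, with $J$ chosen in Step 6, and identify $E$ with $E\times\{0\}$. An *$(h,i)$-line* is a set $z+\mathbb F_qv_{h,i}\subset\Theta$. On each line, fix an injection $\operatorname{pos}$ into the grid $\alpha\mathbb Z^{d-1}\cap[0,1]^{d-1}$. For $z,z'$ on the same $(h,i)$-line, put
$$k_{h,i}(z,z')=1-|\operatorname{pos}z-\operatorname{pos}z'|^2/d.$$
This equals one if $z=z'$, and lies in $[0,1-\delta]$ otherwise.

For $u\in\Theta$ and $h\le H+1$, let $\omega_h(u)=D^{-j}$, where $j$ is the least number of vectors $v_{h',i}$ with $h'\ge h$ whose span contains $u$. Put $\omega_h(u)=0$ if there is no such set of vectors. Thus $\omega_h(0)=1$, and $\omega_h(u)\le1/2$ for $u\ne0$. Directly from the definition,
$$\omega_h(u+u')\ge\omega_h(u)\omega_h(u'),\qquad\omega_h\ge\omega_{h+1},\qquad\omega_h(u)\ge\tfrac1D\,\omega_{h+1}(u-tv_{h,i}). \tag{8}$$
Define
$$\mu_{h,i}(u)=\max_{t\in\mathbb F_q}\,(1-\delta)^{\mathbb I(t\ne0)}\,\omega_{h+1}(u-tv_{h,i}),$$
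and, for $h<H$,
$$P_{h,i,j}(z,z')=\max_{z^\circ\in z+\mathbb F_qv_{h,i}}k_{h,i}(z,z^\circ)\,\mu_{h+1,j}(z'-z^\circ).$$
By (8), $\mu_{h,i}(u+u')\ge\mu_{h,i}(u)\mu_{h,i}(u')$. Therefore
$$P_{h,i,j}(z,z')\,\mu_{h+1,j}(z''-z')\le P_{h,i,j}(z,z''). \tag{9}$$
Moreover, $P_{h,i,j}(z,z')$ equals one if $z'=z$, and is at most $1-\delta$ otherwise. Put
$$\tilde P_{h,i,j}(z,z')=P_{h,i,j}(z,z')-\delta\,\mathbb I(z'=z)\in[0,1-\delta].$$

**Step 2: The MDPs.** The action set is $\Theta$. Each state-action pair has a *summary* $(z,i,\sigma)$, consisting of the action, a direction index and a height.

- At stage one there is a single state, and action $z$ has summary $(z,1,1)$.
- From summary $(z,i,\sigma)$ at stage $h<H$, the next state is $(z,i,\sigma,j)$, with $j$ uniform on $\{1,\dots,D\}$.
- In that state, action $z'$ has summary $(z',j,\sigma\tilde P_{h,i,j}(z,z'))$.

There are finitely many states, and $\sigma\le(1-\delta)^{h-1}$ at stage $h$.

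Only the rewards depend on the secret $\theta\in\Theta$. They are Gaussian with variance one. Their mean $r_\theta$ is $\varepsilon\sigma\delta\,\mathbb I(z=\theta)$ for $h<H$, and $\varepsilon\sigma\,\mathbb I(z=\theta)$ for $h=H$.

By backward induction, $Q_h^*=\varepsilon\sigma G_{h,i}(z)$, where $G_{H,i}(z)=\mathbb I(z=\theta)$ and
$$G_{h,i}(z)=\delta\,\mathbb I(z=\theta)+\frac1D\sum_j\max_{z'}\tilde P_{h,i,j}(z,z')\,G_{h+1,j}(z'). \tag{10}$$
We compare $G$ with the functions
$$g_{H,i}=G_{H,i},\qquad g_{h,i}(z)=\frac1D\sum_jP_{h,i,j}(z,\theta)\quad(h<H).$$
These take values in $[0,1]$ and equal one at $\theta$.

**Step 3: On each line, $g$ is nearly one paraboloid.** Fix $h<H$ and an $(h,i)$-line $L$. For $z\in L$,
$$P_{h,i,j}(z,\theta)=\max_{z^\circ\in L,\ u\in\mathbb F_qv_{h+1,j}}k_{h,i}(z,z^\circ)\,(1-\delta)^{\mathbb I(u\ne0)}\,\omega_{h+2}(\theta-z^\circ-u).$$
Call a pair $(z^\circ,u)\in L\times\bigcup_j\mathbb F_qv_{h+1,j}$ *heavy* if $\omega_{h+2}(\theta-z^\circ-u)>\tau$. Pairs that are not heavy give terms of size at most $\tau$.

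There is at most one heavy pair. Indeed, subtracting the representations for two distinct heavy pairs gives a nontrivial linear relation. It involves $v_{h,i}$, at most two vectors of stage $h+1$, and at most $2(n-1)$ later vectors. This contradicts the independence of any $2n+1$ vectors.

Define $\gamma\in[0,1]$ and $z^\circ\in L$ as follows.

- If there is no heavy pair, let $\gamma=0$ and choose any $z^\circ$.
- If the heavy pair is $(z^\circ,0)$, it occurs for every $j$. Let $\gamma=\omega_{h+2}(\theta-z^\circ)$.
- If it is $(z^\circ,u)$ with $u\ne0$, it occurs for exactly one $j$. Let $\gamma=(1-\delta)\,\omega_{h+2}(\theta-z^\circ-u)/D$.

In every case,
$$0\le g_{h,i}(z)-\gamma\,k_{h,i}(z,z^\circ)\le\tau\qquad\text{for all }z\in L. \tag{11}$$
By (8), we also have $\gamma\le\omega_{h+1}(\theta-z^\circ)$. Since $k_{h,i}(z,z^\circ)\le(1-\delta)^{\mathbb I(z\ne z^\circ)}$, it follows that
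$$g_{h,i}(z)\le\mu_{h,i}(\theta-z)+\tau. \tag{12}$$
Inequality (12) holds at $h=H$ as well, because $\mu_{H,i}(0)=1$.

**Step 4: $G$ is close to $g$.** We claim that
$$\tilde P_{h,i,j}(z,\theta)\le\max_{z'}\tilde P_{h,i,j}(z,z')\,g_{h+1,j}(z')\le\tilde P_{h,i,j}(z,\theta)+\tau.$$
The first inequality follows by taking $z'=\theta$. If $z=\theta$, the second holds because every term is at most $1-\delta=\tilde P_{h,i,j}(\theta,\theta)$. If $z\ne\theta$, then (12) and (9) bound every term by $P_{h,i,j}(z,\theta)+\tau$, and $P$ agrees with $\tilde P$ at $(z,\theta)$.

Now average over $j$ and add $\delta\,\mathbb I(z=\theta)$. This shows that the backup (10), applied to $g_{h+1}$, lies between $g_h$ and $g_h+\tau$. The backup is monotone and non-expansive in the supremum norm, so $0\le G_{h,i}-g_{h,i}\le(H-h)\tau$.

By (11), on every line of a stage $h<H$ we can therefore write
$$G_{h,i}(z)=\gamma\,k_{h,i}(z,z^\circ)+e_z,\qquad|e_z|\le H\tau.$$
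At stage $H$, use the same representation with $\gamma=0$ and $e_z=\mathbb I(z=\theta)$. By (7), at all stages,
$$(1-\delta)^{h-1}|e_z|\le\alpha^\beta. \tag{13}$$

**Step 5: Features.** Each stage has $N=D|\Theta|/q$ pairs $(i,L)$, where $L$ is an $(h,i)$-line. Give each pair its own cube in the partition of side $w=1/\lceil N^{1/d}\rceil$. Identify that cube affinely with $[-1,2]^{d-1}\times[-1,2]$.

The feature of the summary $(z,i,\sigma)$ is the point
$$\big(\operatorname{pos}z,\ \sigma/(1-\delta)^{h-1}\big)$$
in the cube of its line. It does not depend on $\theta$.

Fix a smooth cutoff $\chi$ that equals one on $[0,1]^d$ and has compact support in $(-1,2)^d$. On the cube of $(i,L)$, define
$$f_h^*(y,s)=\varepsilon(1-\delta)^{h-1}\chi(y,s)\,s\,\bigg[\gamma\Big(1-\frac{|y-\operatorname{pos}z^\circ|^2}{d}\Big)+\sum_{z\in L}e_z\,\psi\Big(\frac{y-\operatorname{pos}z}{\alpha}\Big)\bigg].$$
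Let $f_h^*=0$ on unused cubes. This function equals $Q_h^*$ at every feature point.

The bumps in the sum have disjoint supports of radius $\alpha/3$. By (13), the Hölder norm in the coordinates $(y,s)$ is therefore at most $C\varepsilon$. After rescaling and joining the disjointly supported pieces, the Hölder norm on $[0,1]^d$ is at most $C\varepsilon w^{-\beta}$. Hence $f_h^*\in\frac12\mathcal H$ if
$$\varepsilon=c_0N^{-\beta/d}$$
for a small constant $c_0\le1/\sqrt8$.

**Step 6: Regret.** Always choosing $\theta$ earns
$$\varepsilon\Big[\sum_{h<H}\delta(1-\delta)^{h-1}+(1-\delta)^{H-1}\Big]=\varepsilon.$$
At each state-action pair, at most one secret has a nonzero mean reward. Every trajectory therefore satisfies
$$\sum_\theta\sum_hr_\theta\le\varepsilon,\qquad\sum_\theta\sum_hr_\theta^2\le\varepsilon^2(\delta+H^{-2\beta})\le2\varepsilon^2\delta.$$

Let $\Gamma=q/(D\delta)$, so that $\Gamma\ge cD^{-1}(H/\log H)^{(d+1)/2}$. Let $N_*=(K/\Gamma)^{d/(2\beta+d)}$. As $J$ varies, $N$ ranges over the positive multiples of $N_0=D|E|/q$. Both $\Gamma$ and $N_0$ are at most $H^{C\log H/\log D}$. Condition 3, with a large enough constant, thus gives $N_*\ge N_0$, and we can choose $J$ so that $N_*\le N\le2N_*$. Then
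$$8K\varepsilon^2\delta\le K\delta N^{-2\beta/d}\le\Gamma\delta N=|\Theta|.$$
Lemma 1 applies with $m=|\Theta|$ and $S=2\varepsilon^2\delta$. For some $\theta$, the regret is at least $K\varepsilon/2\ge c\,\Phi(\Gamma)$.

**Step 7: Bounded rewards.** For the last claim, let each reward be $1/H$ times a Bernoulli variable with mean $1/2+Hr_\theta$. Since $N\ge N_0\ge H$, we have $\varepsilon\le H^{-\beta/d}$, and so $Hr_\theta\le1/4$ for $H\ge C$. The change adds a constant of at most $1/2$ to $f_h^*$, which remains in $\mathcal H$.

For $0\le x\le1/4$, the divergence from Bernoulli$(1/2)$ to Bernoulli$(1/2+x)$ is at most $4x^2$. The proof of Lemma 1 therefore holds with $8H^2S$ in place of $S$. Repeating Step 6 with $\Gamma/(8H^2)$ in place of $\Gamma$ proves the claim. **Q.E.D.**

### Proof of Theorem 6.1

If $\Lambda>K$, then $\Phi(\Lambda)\ge K$ and there is nothing to prove. Assume $\Lambda\le K$.

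**Step 1: A good candidate survives.** Choose $f_h^\circ\in\mathcal G$ within $1/K$ of $f_h^*$. The noise
$$\xi_h=R_h+V_{h+1}^*(s_{h+1})-Q_h^*(s_h,a_h)$$
is conditionally centered and $2$-sub-Gaussian. Each visit is assigned to its bins before this noise is drawn.

Fix a stage, a sign, an episode $k_0$, and $n\le K$. Consider the bin used for that stage and sign in episode $k_0$. Sum the noise over its first $n$ visits from episode $k_0$ on, or over all such visits if there are fewer. By the sub-Gaussian martingale inequality, this sum exceeds $\sqrt{8n\log(4HK^3)}$ in absolute value with probability at most $1/(2HK^3)$.

There are $2HK^2$ such choices. So, on an event $\mathcal E$ of probability at least $1-1/K$, every run $J$ satisfies
$$2+\Big|\sum_{i\in J}\xi_i\Big|\le\sqrt{\iota|J|}.$$

Suppose that $f_h^\circ\in F_h$ for all $h$ at the start of an episode. Then
$$U_{h+1}^e(X_{h+1})\ge eV_{h+1}^*(s_{h+1})-1/K.$$
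For $e=+1$ this holds because the action is greedy. For $e=-1$ it holds because $Q^*\le V^*$. It follows that
$$ef_h^\circ(X_h)-Y_h^e\le2/K-e\xi_h.$$
By induction over episodes, on $\mathcal E$ every $f_h^\circ$ passes every test (4), and no deletion is skipped. We work on $\mathcal E$ until the last step.

**Step 2: The number of bins.** We show that each new snapshot at least halves the volume of $B_{\bar F}$.

Let $B\subset\mathbb R^p$ be a symmetric convex body. Suppose that it has half-width $a$ in some direction, and that its central section orthogonal to this direction has volume $S$. It contains two cones over that section, so $\operatorname{vol}B\ge2aS/p$. By Brunn's theorem the central section is the largest. The part of $B$ in the central slab of half-width $a/(2p)$ thus has volume at most $aS/p\le\frac12\operatorname{vol}B$.

When a snapshot is taken, $B_{F_h}$ is contained in such a part of $B_{\bar F}$, with the slab orthogonal to $\phi(y)$. This proves the claim.

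All these bodies lie between the balls of radii $\eta$ and $C$. Each pair $(h,I)$ therefore has at most $C\log(2/\eta)$ snapshots. By Proposition 4.1, the number of bins for each stage and sign is at most
$$M=Cw^{-d}\delta^{-d/b}\log^2(2/\eta).$$

**Step 3: One bin.** Consider a bin with stage $h$, sign $e$, support $(\Omega,\rho,\varsigma)$, and visits $1,\dots,n$, where $n\ge1$. Let $f_i$ be the maximizer chosen at visit $i$, and put
$$u_i=ef_i(X_i)+\rho(X_i),\qquad y_i=Y_i+\rho(X_i).$$
The functions $f_i$ and $f_h^\circ$ belong to the snapshot of this bin. Property (b) gives $|u_i|\le\varsigma$. Property (b) and the test (4) for $f_h^\circ$ give, for every run $J$,
$$-\sum_{i\in J}y_i\le\varsigma|J|+\sqrt{\iota|J|}. \tag{14}$$
If $J$ ends before visit $t$, then $f_t$ has passed the test for $J$. Averaging (3) over $J$ gives
$$u_t\le\delta\varsigma+\frac1{|J|}\sum_{i\in J}(ef_t+\rho)(X_i)\le\delta\varsigma+\frac1{|J|}\sum_{i\in J}y_i+\sqrt{\frac{\iota}{|J|}}. \tag{15}$$

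Split the visits into $j=\lfloor n/m\rfloor$ consecutive blocks of length $m=\lceil\delta n\rceil$, followed by a remainder of fewer than $m$ visits. Note that $1\le j\le1/\delta$. Apply (15) to each visit in blocks $2,\dots,j$, taking $J$ to be the preceding block.

This leaves two groups of terms. The $u_i$ of the first block and the remainder sum to at most $2m\varsigma$. The $y_i$ of the last block and the remainder form a run of length less than $2m$, to which we apply (14). Altogether,
$$\sum_{i=1}^n(u_i-y_i)\le\delta\varsigma n+4m\varsigma+2j\sqrt{\iota m}\le5\delta\varsigma n+C\sqrt{\iota n/\delta}. \tag{16}$$
The last step uses $m\le\delta n+1$, $\varsigma\le C$ and $j^2m\le n/\delta$.

**Step 4: All stages.** Write $\sum_k$ for the sum over episodes, with each term evaluated using the candidate sets of its own episode. Define
$$E_h^e=\sum_k\big(U_h^e(X_h)-Y_h^e\big),\qquad\mathcal W_h=\sum_kW_{F_h}(X_h),\qquad\mathcal W_{H+1}=0.$$
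At each visit, property (a), the snapshot rule and (2) give
$$\varsigma\le C\lambda_{\bar F}(X_h)\le C\lambda_{F_h}(X_h)\le C\big(W_{F_h}(X_h)+\eta\big).$$
Sum (16) over the bins and apply the Cauchy–Schwarz inequality. With $T=\sqrt{\iota MK/\delta}$, we obtain
$$E_h^e\le C_0\delta(\mathcal W_h+K\eta)+C_0T. \tag{17}$$
Here $C_0\ge1$ depends only on $\beta$ and $d$, and not on $\delta$. It is the constant in the theorem, so $C_0\delta=1/(4H)$.

Since $U_h^++U_h^-=W_{F_h}$ and the rewards cancel, we have $E_h^++E_h^-=\mathcal W_h-\mathcal W_{h+1}$. Let $\mathcal W=\max_h\mathcal W_h$. Summing (17) over both signs, from the maximizing stage to $H$, gives
$$\mathcal W\le\tfrac12(\mathcal W+K\eta)+2C_0HT,\qquad\text{and so}\qquad\mathcal W\le K\eta+4C_0HT.$$
The terms $E_h^+$ also telescope:
$$\sum_k\Big(U_1^+(X_1)-\sum_hR_h\Big)=\sum_hE_h^+\le\tfrac14(\mathcal W+K\eta)+C_0HT\le\tfrac12K\eta+2C_0HT.$$
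Finally, $V_1^*(s_1)\le U_1^+(X_1)+1/K$. On $\mathcal E$, the realized regret is therefore at most $1+K\eta/2+2C_0HT$.

**Step 5: Expectation and tuning.** Mean rewards are nonnegative, so the realized regret is always at most $K$ plus the absolute value of the total reward noise. That noise has second moment at most $HK$. By the Cauchy–Schwarz inequality, the complement of $\mathcal E$ contributes at most $1+\sqrt H$ to the expectation.

Substituting $M$, $\delta$ and $\iota$, and using $\log(2/\eta)\le C\log(3HK)$, the regret is at most
$$C\Big(Kw^\beta+\sqrt{\Lambda Kw^{-d}}\Big).$$
For $1/w=\lceil(K/\Lambda)^{1/(2\beta+d)}\rceil$, both terms are at most $C\,\Phi(\Lambda)$. **Q.E.D.**
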